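# The Exact Price of Hidden Actions in Multiplayer Latent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiplayer latent bandits in which the players know the reward distributions of every cluster, receive independent private rewards, and cannot see one another's actions, while an adversary chooses the states. We assume a known horizon $T$ and finite Kullback–Leibler divergences between the reward distributions. We determine exactly which coefficients of $\log T$ in the regret are attainable. The result covers every two-player instance, and any number of players provided that every pair of them can always affect the reward.

The answer is an explicit convex region, the decentralized counterpart of the constant of Agrawal, Teneketzis and Anantharam. The region need not have a least element, so a uniformly optimal policy need not exist. Its minimax value is NP-hard to approximate within any constant factor, even for two players. If instead the states are i.i.d. and each player can always affect the mean reward, one policy attains the larger of the centralized coefficient and a constant independent of the number of states.

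## 1 Introduction

In a latent bandit (Maillard & Mannor, 2014), nature shows the learner a state, such as a user or a radio environment. Each state belongs to a hidden cluster, which determines the reward distributions. The paper *Adversarially Robust Latent Bandits in Multiplayer Asymmetric Settings*, cited below as ARLB, lets a team choose a joint arm and lets an adversary choose the states. Its hardest setting is Problem C, where rewards are private and actions are hidden. For $B$ states, $C$ clusters and minimum gap $\Delta$, it gives the regret bound $O(BC\log T/\Delta^2)$.

For a single learner, the best coefficient of $\log T$ has been known since Agrawal et al. (1989). It is the value of a small linear program. We ask what replaces that program when no player sees what the others do or observe.

A single learner must guard against a wrong belief that its own rewards confirm. A team faces two further dangers. Players with different beliefs may assemble a bad joint arm that pays each of them exactly what it expects. A player may also notice a mistake and be unable to warn the others. We compute the cost of guarding against all three.

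**Our contribution.** We assume known reward distributions, a known horizon and finite divergences.

1. Theorem 2 identifies the attainable coefficients in Problem C with an explicit convex region $\mathcal P$. The lower bound always holds. The matching algorithm covers all two-player instances, and larger teams in which every pair of players can always affect the reward.
2. The region can lie strictly above the centralized bound and have no least element. In Section 3.2.1, sharing either rewards or actions gives regret $o(\log T)$, while the minimax regret in Problem C is $(B/4+o(1))\log T$.
3. Theorem 3 shows that the minimax coefficient is NP-hard to approximate within any constant factor, for two players with Gaussian rewards.
4. Theorem 4 treats i.i.d. states when each player can always affect the mean reward. The centralized coefficient is then attained as soon as it exceeds a constant independent of $B$. Adversarial order can therefore multiply the regret by $\Omega(B)$.

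**Related Works. Latent Bandits:** Graves & Lai (1997) and Combes et al. (2017) extend the single-learner theory to general structured models, and Jun & Zhang (2020) refine it for finite classes. The wrong beliefs that a single learner's rewards confirm are the "bad sets" of Agrawal et al. and the "decoys" of Slivkins et al. (2025). Lee et al. (2023) and Lu & Zhang (2026) study worst-case regret with unknown clusters. All of these works have one decision maker.

**Multiplayer Bandits:** Problems A, B and C come from Chang et al. (2022). Signalling by deliberate deviation appears in Chang & Lu (2023) and ARLB. Recent treatments of Problem C, such as Nguyen et al. (2026), give upper bounds through scheduled exploration. With observed collisions and unstructured arms, the centralized coefficient is attainable (Wang et al., 2020). Xu et al. (2026) find exact regret frontiers in centralized matching, where the trade-off is between players. Ours is between clusters. We know of no published counterpart of the theorem of Agrawal et al. for Problem C.

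**Techniques:** Our traps resemble self-confirming equilibria (Fudenberg & Levine, 1993). The lower bound combines a change of measure with the cut-and-paste idea of communication complexity (Bar-Yossef et al., 2004). The algorithm uses local typicality tests, as in zero-rate distributed testing (Shalaby & Papamarcou, 1992), together with approachability (Blackwell, 1956). Theorem 4 is in the spirit of amortized equality testing (Feder et al., 1995).

## 2 Preliminary

### 2.1 Single-player latent bandits

There is a set $\mathcal B$ of $B$ states, a set $\mathcal C$ of $C$ clusters, and a finite set $\mathscr A$ of arms. Arm $a$ in cluster $c$ has a known reward law $\nu_{a,c}$ on $\mathbb R$, with finite mean $\mu_{a,c}$. We call $(\nu_{a,c})_a$ the *table* of $c$. The assignment $\theta\in\mathcal C^{\mathcal B}$ of states to clusters is arbitrary and unknown. In round $t$, nature reveals a state $b_t$, an arm $a_t$ is pulled, and the reward has law $\nu_{a_t,\theta_{b_t}}$.

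Write $\mu_c^*=\max_a\mu_{a,c}$ and $\Delta_{a,c}=\mu^*_c-\mu_{a,c}$. Fix an optimal arm $\star_c$ for each $c$. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps. The regret is

$$\mathcal R_T(\theta)=\mathbb E\sum_{t=1}^T\Delta_{a_t,\theta_{b_t}}.$$

Throughout, the tables are distinct, some gap is positive, and $\mathrm{KL}(\nu\|\nu')<\infty$ for any two laws in the tables. Nondegenerate Gaussian laws qualify, as do Bernoulli laws with means in $(0,1)$.

Let $\mathrm{Bad}(u)$ be the set of clusters $c$ such that $\mu_c^*>\mu_u^*$ and $\nu_{a,c}=\nu_{a,u}$ for every arm $a$ optimal in $u$. The constant of Agrawal et al. is

$$\kappa_u=\min\Big\{\sum_a\xi_a\Delta_{a,u}\;:\;\xi\ge0,\ \ \sum_a\xi_a\mathrm{KL}(\nu_{a,u}\|\nu_{a,c})\ge1\ \ \forall c\in\mathrm{Bad}(u)\Big\}.\tag{1}$$

### 2.2 Multiplayer latent bandits

There are $M\ge2$ players, and $\mathscr A=\mathscr A_1\times\dots\times\mathscr A_M$ with $|\mathscr A_i|\ge2$. Every player sees $b_t$, and player $i$ chooses the coordinate $a_t^i$. The players know $T$, may agree on a policy in advance, and may use shared and private randomness.

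**Problem A.** All players see one common reward. Actions are hidden.

**Problem B.** Each player sees its own independent draw of the reward. Actions are public.

**Problem C.** Each player sees its own independent draw of the reward. Actions are hidden.

Let $\mathcal R_T^{\rm adv}(\theta)$ be the supremum of the regret over natures that know $\theta$ and see the entire past. A *stochastic* nature draws states i.i.d. from a distribution with full support. A policy is *consistent* if its regret is $o(T^\epsilon)$ for all $\theta$ and $\epsilon>0$. A vector $r\in[0,\infty)^{\mathcal C}$ is *attainable* if some policy satisfies

$$\limsup_{T\to\infty}\frac{\mathcal R_T^{\rm adv}(\theta)}{\log T}\le\sum_{b}r_{\theta_b}\qquad\text{for every }\theta .$$

All asymptotics are in $T$, with everything else fixed.

A *block* is a sequence of visits to one state during which the joint arm is constant. A player *reads* a block by selecting the most likely law among all laws in the tables. By the Bhattacharyya bound, a block of length $k$ is misread with probability $O(e^{-\gamma k})$, for some $\gamma>0$. We set $k_0=\lceil\sqrt{\log T}\rceil$ and $k_1=\lceil 2\log T/\gamma\rceil$.

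## 3 Main Results

### 3.1 Problems A and B: the centralized benchmark

These two settings reduce to the classical theory. We record the outcome for comparison. All proofs are in the Appendix.

**Proposition 1.** *Let $m=1$ in Problem A. Let $m=M$ in Problem B, or for a central planner who sees all $M$ rewards. Then $r$ is attainable if and only if $r\ge\kappa/m$. Under a stochastic nature, every consistent policy satisfies*

$$\liminf_{T\to\infty}\frac{\mathcal R_T(\theta)}{\log T}\ge\frac1m\sum_b\kappa_{\theta_b}.$$

### 3.2 Problem C: adversarial nature

A *script* $\sigma=(\sigma_u)_{u\in\mathcal C}$ names one joint arm for each cluster. A player $i$ who believes in cluster $u$ follows it by playing $\sigma_u^i$, and expects the law $\nu^\sigma_u:=\nu_{\sigma_u,u}$. A script is *free* if $\sigma_u$ is optimal in $u$ for every $u$. For example, $\star$ is free.

Under beliefs $\beta\in\mathcal C^M$, the arm actually pulled is

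$$\sigma[\beta]=(\sigma^1_{\beta_1},\dots,\sigma^M_{\beta_M}).$$

If a set $W$ of players instead plays $x\in\prod_{j\in W}\mathscr A_j$, we write $\sigma[\beta;x]$ for the resulting arm.

**Definition.** Let $W\subsetneq\{1,\dots,M\}$. A pair $h=(c,\beta)$ is *$W$-silent* if

$$\nu_{\sigma[\beta;x],c}=\nu^\sigma_{\beta_i}\quad\text{for all free }\sigma,\text{ all actions }x\text{ of }W,\text{ and all }i\notin W.$$

All these arms then have the same mean in $c$. If that mean is below $\mu_c^*$, then $h$ is a *$W$-trap*. A *trap* is an $\emptyset$-trap, and $\mathcal H_j$ denotes the set of $\{j\}$-traps.

In a $W$-trap, the players outside $W$ see nothing wrong while they exploit, whatever the players in $W$ do.

For $h=(c,\beta)$, an action $x\in\mathscr A_j$, a law $q$, and a probability vector $\lambda$ on $\mathcal H_j$, define

$$D_h(\sigma)=\sum_{i=1}^M\mathrm{KL}\big(\nu^\sigma_{\beta_i}\,\|\,\nu_{\sigma[\beta],c}\big),$$

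$$g^j_h(\sigma,x,q)=\mathrm{KL}\big(q\,\|\,\nu_{\sigma[\beta;x],c}\big)+\sum_{i\ne j}\mathrm{KL}\big(\nu^\sigma_{\beta_i}\,\|\,\nu_{\sigma[\beta;x],c}\big),$$

$$G^j_\lambda(\sigma)=\max_{x\in\mathscr A_j}\min_q\sum_{h\in\mathcal H_j}\lambda_h\,g^j_h(\sigma,x,q).$$

Nonnegative weights $\eta=(\eta_\sigma)$ on scripts are *feasible* if

$$\sum_\sigma\eta_\sigma D_h(\sigma)\ge1\quad\text{for every trap }h,\tag{2}$$

$$\sum_\sigma\eta_\sigma G^j_\lambda(\sigma)\ge1\quad\text{for every }j\text{ with }\mathcal H_j\neq\emptyset\text{ and every }\lambda.\tag{3}$$

Their cost in cluster $c$ is $r_c(\eta)=\sum_\sigma\eta_\sigma\Delta_{\sigma_c,c}$. Let

$$\mathcal P=\text{closure of }\{r:\ r\ge r(\eta)\text{ for some feasible }\eta\},\qquad\rho=\min_{r\in\mathcal P}\max_c r_c .$$

The set $\mathcal P$ is convex and nonempty (Appendix C). It is a polyhedron when every $\mathcal H_j$ is empty. Restricting (2) to traps with unanimous beliefs gives exactly the centralized bound $r\ge\kappa/M$.

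**Intuition:** The players guess the cluster and then audit their guesses by following scripts. Constraint (2) makes it unlikely that all of them pass the audit while in a trap. A player who fails becomes *alarmed*, and normally warns the others by disturbing their rewards. In a $\{j\}$-trap, player $j$ can disturb them only while they explore, and it does not know which trap it is in. It therefore runs exponential weights over $\mathcal H_j$. Constraint (3) is the condition under which this succeeds.

---

**Algorithm 1** `Script-Audit`

**Input:** feasible weights $\eta$, a finite partition of $\mathbb R$, and parameters $\delta,N,L$ (chosen in Appendix D).

Each state has its own copy of the algorithm, which advances only when that state appears. In step 2, rewards are replaced by their cells in the partition, and $g,G$ are computed from the resulting laws.

1. **Guess.** Pull every joint arm $k_0$ times. Player $i$ sets $\beta_i$ to the cluster whose table matches its readings, or arbitrarily if none does. All players start *calm*.
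2. **Audit.** In each pass $n=1,\dots,N$, play a block of length $\lceil\eta_\sigma L/N\rceil$ for every $\sigma$ with $\eta_\sigma>0$. Let $q^i_{n,\sigma}$ be player $i$'s empirical distribution in that block.
   - A calm player $i$ plays $\sigma^i_{\beta_i}$. It becomes alarmed at the end of the pass if $\|q^i_{n,\sigma}-\nu^\sigma_{\beta_i}\|_1>\delta$ for some $\sigma$. Alarms are permanent.
   - An alarmed player $j$ runs exponential weights on $\mathcal H_j$, starting with the pass after its alarm. With current weights $\lambda_n$, it plays a maximizer $x_{n,\sigma}$ in $G^j_{\lambda_n}(\sigma)$. It then assigns the losses $\ell_n(h)=\sum_\sigma\eta_\sigma\, g_h^j(\sigma,x_{n,\sigma},q^j_{n,\sigma})$. If $\mathcal H_j=\emptyset$, it plays a fixed action.
3. **Warn.** Perform $M$ sweeps. A sweep has a block of length $k_1$ for every free $\sigma$ and every $x\in\mathscr A$. Calm players play $\sigma^i_{\beta_i}$ and alarmed players play $x^i$. A calm player whose reading in some block differs from $\nu^\sigma_{\beta_i}$ becomes alarmed at the end of the sweep.
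4. **Relearn.** For every $x\in\mathscr A$, play a block of length $k_1$ in which alarmed players play $x^i$ and calm players play $\star^i_{\beta_i}$. Alarmed players treat it as a sample of arm $x$, and reset $\beta_i$ as in step 1.
5. **Commit.** Player $i$ plays $\star^i_{\beta_i}$ from then on.

---

**Theorem 2.** *Consider Problem C with any $B\ge1$.*

*(a) For every $M\ge2$, every attainable vector lies in $\mathcal P$. Moreover, for every consistent policy and every distribution $p$ on $\mathcal C$,*

$$\liminf_{T\to\infty}\frac{\mathbb E_{\theta\sim p^{\otimes B}}\,\mathcal R^{\rm adv}_T(\theta)}{\log T}\ge B\min_{r\in\mathcal P}\langle p,r\rangle.\tag{4}$$

*(b) Suppose there is no $W$-trap with $|W|\ge2$, as is always the case for $M=2$. Then $r$ is attainable if and only if $r\in\mathcal P$, and*

$$\lim_{T\to\infty}\frac1{\log T}\,\inf_{\text{policies}}\,\max_\theta\,\mathcal R_T^{\rm adv}(\theta)=B\rho .$$

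For $M\ge3$, the hypothesis of (b) holds unless some table is constant on a set obtained by fixing the actions of all but two players.

Traps require exact coincidences between tables, as the sets $\mathrm{Bad}(u)$ do. Any $W$-trap yields a trap, by giving the members of $W$ the belief of a player outside $W$. Hence, if there is no trap, (b) applies and $0\in\mathcal P$. In particular, the randomly drawn tables in the experiments of ARLB almost surely admit regret $o(\log T)$.

#### 3.2.1 Example

Take two players and unit-variance Gaussian rewards. Player 1 chooses the row, and the means are

$$\mu_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\mu_2=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad\mu_3=\begin{pmatrix}0&1\\2&0\end{pmatrix}.$$

Every $\mathrm{Bad}(u)$ is empty, so Problems A and B admit regret $o(\log T)$. There is no $\{j\}$-trap, and there is exactly one trap: $c=3$, $\beta=(1,2)$. In it the team pulls $(1,2)$, and both players see the mean 1 that they expect.

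If exactly one of $\sigma_1,\sigma_2$ is suboptimal in its own cluster, then $D_h(\sigma)=1/2$. If both are, then $D_h(\sigma)\le4$, with equality for $\sigma_1=\sigma_2=(2,1)$. Therefore

$$\mathcal P=\{r\ge0:\ 7r_1+r_2\ge2,\ \ r_1+7r_2\ge2\},\qquad\rho=\tfrac14 .$$

Both $(2,0,0)$ and $(0,2,0)$ are attainable, but $(0,0,0)$ is not.

Constraint (3) can also bind. Keep $\mu_1$, and let the only other table have rows $(1,1)$ and $(2,2)$. Constraint (2) gives the centralized bound $r_1\ge1/4$. However, player 2 cannot affect the reward in the second cluster, and (3) gives $\mathcal P=\{r\ge0:r_1\ge1/2\}$.

### 3.3 Problem C: computing the coefficient

Program (1) has one variable per arm, while $\mathcal P$ uses $|\mathscr A|^C$ scripts. Unless P = NP, no efficiently solvable program can replace it.

**Theorem 3.** *Fix an integer $H\ge2$. Consider two players and explicitly listed unit-variance Gaussian tables with means in $\{0,1,H\}$. It is NP-hard to distinguish $\rho\le1/H^2$ from $\rho\ge1/3$.*

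**Intuition:** Two players who do not know each other's beliefs act like two provers who do not know each other's questions. A script is a strategy for the provers.

### 3.4 Problem C: stochastic nature

The lower bound (4) presents the states one after another, which forces a separate audit for each. When all states recur, the players can check their agreement on all of them at once.

**Intuition:** Each candidate assignment $\phi$ receives its own time slot, in which only the players who believe $\phi$ explore. Two players who disagree about any state then expect different rewards in many blocks. The exploration that a central planner needs anyway also serves as the agreement check.

Let $d$ be the smallest divergence between two distinct laws in the tables, and put $\Gamma=\Delta_{\max}/d$.

---

**Algorithm 2** `Pooled-Audit`

**Input:** weights $w^\phi_{b,a}$, a finite partition, and parameters $\delta,L$ (chosen in Appendix F).

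Blocks run in a fixed order. When nature shows a state that the current block does not need, each player plays its part of $\star$ for its current guess about that state (arbitrarily during step 1).

1. **Guess.** Run step 1 of Algorithm 1 in every state. Player $i$ obtains $\phi^i\in\mathcal C^{\mathcal B}$.
2. **Audit.** For each $(\phi,b,a)$ with $w^\phi_{b,a}>0$, run a test block and a control block in state $b$, each of length $\lceil w^\phi_{b,a}L\rceil$.
   - In the test block, a player with $\phi^i=\phi$ plays $a^i$ and expects $\nu_{a,\phi_b}$.
   - In all other cases, player $i$ plays $\star_u^i$ and expects $\nu_{\star_u,u}$, where $u=\phi^i_b$.
   - At the end, a player is alarmed if some quantized empirical distribution was more than $\delta$ from the one it expected.
3. **Finish.** Run step 3 of Algorithm 1 in state 1, and then steps 4 and 5 in every state.

---

**Theorem 4.** *Suppose every cluster has a suboptimal arm and no pair is $W$-silent with $W\ne\emptyset$. Both conditions hold if each player can change the mean unilaterally at every joint arm of every table. Then some policy for Problem C satisfies, under every stochastic nature and for every $\theta$,*

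$$\limsup_{T\to\infty}\frac{\mathcal R_T(\theta)}{\log T}\le\max\Big\{\Gamma,\ \frac1M\sum_b\kappa_{\theta_b}\Big\}.$$

By Proposition 1, this is exactly optimal whenever the second term is the larger. The first example in Section 3.2.1 satisfies the hypotheses with $\Gamma=4$. Its minimax coefficient is thus at most $4$ under a stochastic nature, and exactly $B/4$ under an adversarial one.

## 4 Conclusion

We found the attainable coefficients of $\log T$ in Problem C for two players, and for larger teams with no $W$-trap of size $|W|\ge2$. Unlike the centralized answer, the region couples the clusters and is hard to approximate, and the order of the states matters.

If a $W$-trap with $|W|\ge2$ exists, we prove only the lower bound. Several alarmed players must then coordinate their warning, and the exact region remains open. Our results are also asymptotic, and the lower-order terms can be large. Sharp finite-time bounds and unknown tables are natural next questions.

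## A Important Lemmas

**Lemma 5** (Lattimore & Szepesvári, Theorem 14.2). *For probability measures $P,Q$ and any event $E$, we have $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.*

**Lemma 6** (Cesa-Bianchi & Lugosi, Theorem 2.2). *Run exponential weights on a finite set $\mathcal H$, tuned for $N$ rounds and losses in $[0,\bar\ell]$. For every loss sequence, every $N'\le N$ and every $h\in\mathcal H$,*

$$\sum_{n\le N'}\ell_n(h)\ge\sum_{n\le N'}\langle\lambda_n,\ell_n\rangle-\bar\ell\sqrt{N\log|\mathcal H|/2}.$$

**Lemma 7.** *Let $(\nu_s)$ be the laws in the tables. For a probability vector $\lambda$, the minimum $J(\lambda)=\min_q\sum_s\lambda_s\mathrm{KL}(q\|\nu_s)$ is attained and finite. For every $\epsilon>0$ there is a finite partition of $\mathbb R$ whose cells have positive mass under every $\nu_s$, and whose use changes every $\mathrm{KL}(\nu_s\|\nu_{s'})$ and every $J(\lambda)$ by at most $\epsilon$.*

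**Proof:** The laws are mutually absolutely continuous, so their densities $f_s$ with respect to $\sum_s\nu_s$ lie in $(0,1]$ almost everywhere. Put $Z=\int\prod_sf_s^{\lambda_s}$ and $q^*=\prod_sf_s^{\lambda_s}/Z$. The objective equals $\mathrm{KL}(q\|q^*)-\log Z$, so $J(\lambda)=-\log Z$.

Take refining finite partitions that generate the Borel sets. The quantized divergences increase to the original ones, a standard property of relative entropy. The quantized $J(\lambda)$ increases by data processing. It converges to $J(\lambda)$ by martingale convergence of the densities and bounded convergence. All these functions are continuous in $\lambda$, so Dini's theorem makes the convergence uniform. Finally, a cell that is null for one law is null for all, and can be merged into another cell. $\square$

**Lemma 8.** *Let rewards be quantized, and consider a fixed number of blocks of lengths $n_s=O(\log T)$. Suppose the reward law $p_s$ in block $s$ is determined by the players' empirical distributions in earlier blocks. There are $(\log T)^{O(1)}$ possible arrays $(q_s^i)$ of empirical distributions, and each has probability at most*

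$$\exp\Big(-\sum_sn_s\sum_i\mathrm{KL}(q^i_s\|p_s)\Big).$$

**Proof:** A sample of size $n$ from a law $p$ on a finite alphabet has polynomially many possible empirical distributions. It has a given one $q$ with probability at most $e^{-n\mathrm{KL}(q\|p)}$ (Cover & Thomas, Theorems 11.1.1 and 11.1.4). Multiply over players, and condition on the blocks in turn. $\square$

**Lemma 9.** *Let $\epsilon>0$ and $L=(1+\epsilon)\log T$. Consider a fixed list of blocks of lengths $\lceil w_sL\rceil$. Block $s$ has a fixed law $p_s$, and player $i$ expects the law $e_s^i$, all taken from the tables. Suppose*

$$\sum_sw_s\sum_i\mathrm{KL}(e^i_s\|p_s)\ge1.$$

*For a sufficiently fine partition and sufficiently small $\delta$, the probability that $\|q_s^i-e_s^i\|_1\le\delta$ for all $i,s$ is $o(1/T)$. One choice serves any finite collection of such lists.*

**Proof:** By Lemma 7 and continuity, the exponent in Lemma 8 is at least $(1+\epsilon/2)\log T$ for every such array. $\square$

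## B Regret bounds for Problems A and B

**Proof of Proposition 1:** *Lower bound.* Suppose state $b$ has probability $\pi_b>0$. Put $u=\theta_b$, and let $\theta'$ replace $\theta_b$ by some $c\in\mathrm{Bad}(u)$. Let $E$ be the event that arms optimal in $u$ are pulled at least $\pi_bT/4$ times in state $b$.

State $b$ appears at least $\pi_bT/2$ times, except with exponentially small probability. Consistency and Markov's inequality therefore give $P_\theta(E^c)+P_{\theta'}(E)\le T^{-1+o(1)}$. Let $N_{a,b}$ count the pulls of $a$ in $b$. By Lemma 5 and the chain rule,

$$m\sum_a\mathbb E_\theta[N_{a,b}]\,\mathrm{KL}(\nu_{a,u}\|\nu_{a,c})\ge(1-o(1))\log T.$$

Compare with (1) and sum over $b$. Constant assignments then show that every attainable $r$ satisfies $r\ge\kappa/m$.

*Upper bound.* Let $\xi^u$ solve (1). Arms optimal in $u$ cost nothing, so we may raise their weights until

$$\sum_a\xi^u_a\,\mathrm{KL}(\nu_{a,u}\|\nu_{a,c})\ge1\quad\text{whenever }\star_u\text{ is suboptimal in }c.\tag{5}$$

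Indeed, such a cluster $c$ either lies in $\mathrm{Bad}(u)$ or differs from $u$ on an arm optimal in $u$.

In each state, the players guess as in Algorithm 1. If all guesses equal $u$, they pull each arm $\lceil\xi^u_aL/m\rceil$ times and apply the test of Lemma 9. In Problem B, they publish their guesses and verdicts through $O(1)$ observed actions. If all guesses agree and all tests pass, they commit to $\star_u$. Otherwise they pull every arm $k_1$ times and commit according to their readings.

With probability $1-o(1)$, the guesses are correct and the tests pass. A suboptimal commitment has probability $o(1/T)$, by (5) and Lemma 9. One state thus costs at most $((1+\epsilon)\kappa_c/m+o(1))\log T$ in cluster $c$. The argument in Step 5 of Appendix D completes the proof. $\square$

## C Lower bound for Problem C

We first check that $\mathcal P\ne\emptyset$. Let $h=(c,\beta)$ be a trap, and take the script with $\sigma_u=\star_c$ for all $u$. Then $D_h(\sigma)>0$, because $\mu^*_{\beta_i}<\mu_c^*$. For (3), choose $h$ with $\lambda_h\ge1/|\mathcal H_j|$, and use the corresponding script with $x=\star_c^j$. This bounds $\sum_\sigma G^j_\lambda(\sigma)$ away from zero, uniformly in $\lambda$. Large constant weights are therefore feasible.

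**Lemma 10.** *Consider one state for $n$ rounds. Suppose each player's action is a function of its own past rewards and of a random element $\omega$ whose law does not depend on the cluster. Let $R_c$ be the regret in cluster $c$, and let $R\ge\max(1,\max_cR_c)$. If*

$$\Lambda:=\log\frac{n\Delta_{\min}}{4(C+1)R}>0,$$

*then $(R_c/\Lambda)_c\in\mathcal P$.*

**Proof:** Let $P$ be the law of the following experiment. Draw $\omega$ once, and run $C$ copies of the team in parallel, one in each cluster. All rewards in a round are conditionally independent given the past. The joint arms of the copies in round $t$ form a random script $\Sigma_t$. Put

$$\eta_\sigma=\frac1\Lambda\,\mathbb E_P\sum_{t=1}^n\mathbb 1\{\Sigma_t=\sigma\}.$$

Then $r_c(\eta)=R_c/\Lambda$, so it suffices to show that $\eta$ is feasible.

Let $E$ be the event that $\Sigma_t$ is free in at least $n/2$ rounds. The expected number of rounds in which it is not free is at most $CR/\Delta_{\min}$. Hence $P(E^c)\le2CR/(n\Delta_{\min})$.

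*Constraint (2).* Fix a trap $h=(c,\beta)$. For each $i$, select player $i$ of copy $\beta_i$. Define $Q_h$ by the same experiment, except that the $M$ selected players draw their rewards in round $t$ from $\nu_{\Sigma_t[\beta],c}$.

Each selected player acts on $\omega$ and its own rewards only, and together they play $\Sigma_t[\beta]$. Under $Q_h$ they therefore form a run of the policy in cluster $c$. Since $h$ is a trap, this run pulls a suboptimal arm whenever $\Sigma_t$ is free. Thus $Q_h(E)\le2R/(n\Delta_{\min})$. Lemma 5 and the chain rule give

$$\Lambda\le\mathrm{KL}(P\|Q_h)=\mathbb E_P\sum_tD_h(\Sigma_t)=\Lambda\sum_\sigma\eta_\sigma D_h(\sigma).$$

*Constraint (3).* Fix $j$ and $\lambda$. Add to the experiment one extra copy of player $j$, which uses $\omega$ and its own rewards to choose actions $x_t$. Under $P$, draw its reward from the law $q_t$ that minimizes $\sum_h\lambda_hg_h^j(\Sigma_t,x_t,q)$. This player does not influence the others, so $\eta$ and $P(E)$ are unchanged.

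For $h=(c,\beta)$ with $\lambda_h>0$, select the extra player and, for each $i\ne j$, player $i$ of copy $\beta_i$. Under $Q_h$, the selected players draw their rewards from $\nu_{\Sigma_t[\beta;x_t],c}$. Again they form a run in cluster $c$. Since $h$ is a $\{j\}$-trap, their arm is suboptimal whenever $\Sigma_t$ is free. As before,

$$\Lambda\le\mathrm{KL}(P\|Q_h)=\mathbb E_P\sum_tg^j_h(\Sigma_t,x_t,q_t).$$

Average over $h$ with weights $\lambda_h$. By the choice of $q_t$, each averaged summand is at most $G^j_\lambda(\Sigma_t)$. This proves (3). $\square$

**Proof of Theorem 2(a):** Let nature show states $1,\dots,B$ in order, each for $n=\lfloor T/B\rfloor$ rounds, and ignore any remaining rounds. Fix $b$ and $\theta_1,\dots,\theta_{b-1}$. Let $\omega$ consist of all the players' randomness and all rewards received before state $b$ appears. Its law does not depend on $\theta_b,\dots,\theta_B$.

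Apply Lemma 10 with $R=\max(1,\max_\theta\mathcal R^{\rm adv}_T(\theta))$. By consistency, $\Lambda=(1-o(1))\log T$. Averaged over $\theta_b\sim p$, the regret in state $b$ is at least $\Lambda\min_{r\in\mathcal P}\langle p,r\rangle$. Averaging over the earlier clusters and summing over $b$ gives (4).

If $r$ is attainable, (4) gives $\langle p,r\rangle\ge\min_{r'\in\mathcal P}\langle p,r'\rangle$ for every $p$. The set $\mathcal P$ is closed, convex and upward closed, so the separation theorem gives $r\in\mathcal P$. $\square$

## D Regret bound of `Script-Audit`

**Proof of Theorem 2(b):** Fix a feasible $\eta$ and $\epsilon\in(0,1/5)$. We first analyze one state, in cluster $c$, visited $T$ times.

*Step 1: parameters.* If $h$ is not $\emptyset$-silent, then $D_h(\sigma)>0$ for some free $\sigma$. Raise the weights of the free scripts until (2) also holds for every such $h$. This preserves feasibility and costs.

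By Lemma 7, choose the partition so that all these inequalities, and (3), hold after quantization with right side $1-\epsilon$. Every divergence below is quantized. Choose $\delta>0$ so that

$$M\Big(\sum_\sigma\eta_\sigma\Big)\,\big|\mathrm{KL}(q\|\nu')-\mathrm{KL}(\nu\|\nu')\big|\le\epsilon\tag{6}$$

whenever $\nu,\nu'$ are table laws and $\|q-\nu\|_1\le\delta$.

The quantized laws have full support, so the losses $\ell_n$ are bounded by a constant. Choose $N\ge1/\epsilon$ so that the error term in Lemma 6 is at most $\epsilon N$. Put $L=\log T/(1-5\epsilon)$.

*Step 2: regret before commitment.* With probability $1-o(1)$, all players guess $c$ and nobody is ever alarmed. This follows from the bound on misreading and the law of large numbers. On this event, guessing costs $O(k_0)$, the audit costs at most $r_c(\eta)L+O(1)$, and warning and relearning cost nothing. In all cases these stages last $O(\log T)$ rounds. Their expected regret is therefore at most $r_c(\eta)L+o(\log T)$.

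*Step 3: how commitment can fail.* Condition on the initial guesses $\beta$, and put $h=(c,\beta)$. Except with probability $O(T^{-2})$, all blocks of length $k_1$ are read correctly. Assume that they are.

Let $W_0$ be the set of players alarmed after the audit, and $W_s$ the set alarmed after sweep $s$. If $W_M$ contains everyone, then all players learn $c$ and commit to $\star_c$.

Otherwise, the inclusions $W_0\subseteq\dots\subseteq W_M$ cannot all be strict, so $W_s=W_{s+1}=:W$ for some $s$. Sweep $s+1$ then shows that $h$ is $W$-silent. Later sweeps repeat the same arms, so $W_M=W$. The committed arm has the form $\star[\beta;x]$ for some actions $x$ of $W$. It is optimal unless $h$ is a $W$-trap.

By hypothesis, a $W$-trap has $|W|\le1$. Since $W_0\subseteq W$, a suboptimal commitment requires one of the following events.

- (I) The pair $h$ is a trap, and nobody is alarmed in the audit.
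- (II) For some $j$, we have $h\in\mathcal H_j$, and nobody other than $j$ is alarmed in the audit.

*Step 4: these events have probability $o(1/T)$.* In both cases,

$$\sum_\sigma\eta_\sigma D_h(\sigma)\ge1-\epsilon.\tag{7}$$

Indeed, in case (II), either $h$ is $\emptyset$-silent and hence a trap, or it is covered by the weights added in Step 1.

Fix an array $(q^i_{n,\sigma})$ on which (I) or (II) occurs. With fixed tie-breaking, the array determines the joint arms $a_{n,\sigma}$ of the audit. Put

$$I_n=\sum_\sigma\eta_\sigma\sum_i\mathrm{KL}\big(q^i_{n,\sigma}\,\|\,\nu_{a_{n,\sigma},c}\big).$$

There are three kinds of pass.

- If everyone is still calm at the end of pass $n$, then $a_{n,\sigma}=\sigma[\beta]$. By (6) and (7), $I_n\ge1-2\epsilon$.
- In the single pass, if any, at whose end $j$ becomes alarmed, $I_n\ge0$.
- In each later pass, $a_{n,\sigma}=\sigma[\beta;x_{n,\sigma}]$ and every $i\ne j$ passes its test. By (6), $I_n\ge\ell_n(h)-\epsilon$.

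In a pass of the third kind, the choice of $x_{n,\sigma}$ guarantees, whatever player $j$ observes, that

$$\langle\lambda_n,\ell_n\rangle\ge\sum_\sigma\eta_\sigma G^j_{\lambda_n}(\sigma)\ge1-\epsilon .$$

Applying Lemma 6 to those passes and adding the others gives

$$\sum_{n=1}^NI_n\ge(N-1)(1-2\epsilon)-\epsilon N\ge(1-4\epsilon)N.$$

Each block has length at least $\eta_\sigma L/N$. By Lemma 8, all such arrays together have probability at most

$$(\log T)^{O(1)}e^{-(1-4\epsilon)L}=o(1/T).$$

Commitment therefore adds $o(1)$ to the regret. The total for one state is at most $\big(r_c(\eta)/(1-5\epsilon)+o(1)\big)\log T$.

*Step 5: many states and the limit.* Draw in advance an independent reward for every state, visit number, joint arm and player. The trajectory of each copy depends only on its own draws. Nature decides only how much of each trajectory is played. Gaps are nonnegative, so the total regret is pathwise at most the sum of the regrets of the $B$ full $T$-step trajectories.

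Now let $r\in\mathcal P$. For every integer $k$, suitable $\eta$ and $\epsilon$ give a policy whose regret is at most $\sum_b(r_{\theta_b}+1/k)\log T$, for all $\theta$ and all sufficiently large $T$. The horizon is known, so we may let $k$ grow slowly with $T$. Thus $r$ is attainable, and part (a) gives the converse.

It follows that the minimax regret is at most $(B\rho+o(1))\log T$. Policies within 1 of the minimax regret are therefore consistent. The matching lower bound follows from (4), since $\max_p\min_{r\in\mathcal P}\langle p,r\rangle=\rho$ by the minimax theorem. $\square$

## E Hardness of the minimax coefficient

A two-prover game consists of disjoint finite sets $V,V'$, a label set $\mathcal L$, relations $R_{uw}\subseteq\mathcal L^2$ for all $(u,w)\in V\times V'$, and a distribution $\pi$ on $V\times V'$. Its value is the largest $\pi$-mass of pairs whose relations are satisfied by one labelling of $V\cup V'$. The maximal correlation of $\pi$ is the supremum of $\mathbb E_\pi[f(u)f'(w)]$ over mean-zero functions of variance at most one. We use three known facts.

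- For some constant $\epsilon_0>0$ and a constant label set, it is NP-hard to distinguish value 1 from value at most $1-\epsilon_0$ (Arora et al., 1998).
- If the value is at most $1-\epsilon$, the value of the $k$-fold product game decays exponentially in $k$, at a rate depending only on $\epsilon$ and $|\mathcal L|$ (Raz, 1998).
- The distribution $\pi^{\otimes k}$ has the same maximal correlation as $\pi$ (Witsenhausen, 1975).

**Proof of Theorem 3:** Put $\tau=H^{-4}$, and start from a game given by the first fact. Set $R_{uw}=\mathcal L^2$ outside the support of $\pi$. Following the idea of Feige & Kilian (2000), replace $\pi$ by a mixture with weight $\tau$ on $\pi$ and weight $1-\tau$ on the product of its marginals.

The maximal correlation is now at most $\tau$. In the negative case the value is at most $1-\tau\epsilon_0$. After a constant number of repetitions, we obtain a game of polynomial size and maximal correlation at most $\tau$, for which it is NP-hard to distinguish:

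- **Yes:** some labelling satisfies all pairs.
- **No:** the value is at most $\tau$.

We may assume that every relation is nonempty, since otherwise the answer is No.

*The tables.* Both players have the action set $V\sqcup V'\sqcup\mathcal L$. Each $u\in V\cup V'$ is a cluster, with mean 1 at $(u,u)$ and 0 elsewhere. Each pair $(u,w)\in V\times V'$ is also a cluster, with mean 1 at $(u,w)$, mean $H$ on $R_{uw}$, and 0 elsewhere.

A player outside $W$ in a $W$-trap must expect a mean below $H$, so it believes in a vertex cluster and expects mean 1. The true cluster must be a pair cluster, whose table contains just one entry equal to 1. Hence there are no $\{j\}$-traps, and there is exactly one trap $h_{uw}$ for each pair: true cluster $(u,w)$ with beliefs $\beta=(u,w)$.

For a script $\sigma$, let $z_u=\Delta_{\sigma_u,u}\in\{0,1\}$. If $(\sigma_u^1,\sigma_w^2)\in R_{uw}$, then $z_u=z_w=1$ and $D_{h_{uw}}(\sigma)=H^2$. Otherwise, $D_{h_{uw}}(\sigma)$ is $0$, $1/2$, or at most $1$, according as $z_u+z_w$ is 0, 1 or 2. Thus

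$$D_{h_{uw}}(\sigma)\le H^2\,\mathbb 1\{(\sigma^1_u,\sigma^2_w)\in R_{uw}\}+\tfrac12(z_u+z_w).\tag{8}$$

*Yes case.* Let $l$ be a labelling that satisfies all pairs. Take the script with $\sigma_u=(l(u),l(u))$ on vertex clusters and optimal arms on pair clusters. Weight $1/H^2$ on this script is feasible, so $\rho\le1/H^2$.

*No case.* Fix a script. Let $S\subseteq V$ and $S'\subseteq V'$ be the sets on which $z=1$, with marginal masses $\alpha$ and $\alpha'$. The pairs counted by the indicator in (8) have mass at most $\tau$. They also lie in $S\times S'$, whose mass is at most $\alpha\alpha'+\tau\sqrt{\alpha\alpha'}$ by the correlation bound. Their mass is therefore at most

$$\min(\tau,\alpha\alpha')+\tau\sqrt{\alpha\alpha'}\le2\sqrt\tau\sqrt{\alpha\alpha'}\le(\alpha+\alpha')/H^2 .$$

By (8), $\mathbb E_\pi D_{h_{uw}}(\sigma)\le\frac32(\alpha+\alpha')$.

Now sum against a feasible $\eta$. The left side is at least 1 by (2). Each of $\sum_\sigma\eta_\sigma\alpha(\sigma)$ and $\sum_\sigma\eta_\sigma\alpha'(\sigma)$ is an average of costs $r_u(\eta)$. Hence $1\le3\max_cr_c(\eta)$, and $\rho\ge1/3$. $\square$

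## F Regret bound of `Pooled-Audit`

**Proof of Theorem 4:** Write $K(\phi)=\frac1M\sum_b\kappa_{\phi_b}$. Start with $w^\phi_{b,a}=\xi_a^{\phi_b}/M$, where $\xi^u$ is as in (5). If $K(\phi)<\Gamma$, add weight to one arm that is suboptimal in $\phi_1$, in state 1. In both cases we arrange that

$$\sum_{b,a}w^\phi_{b,a}\Delta_{a,\phi_b}=\max\{\Gamma,K(\phi)\}.$$

The total weight on suboptimal arms is then at least $\Gamma/\Delta_{\max}=1/d$. Fix $\epsilon>0$ and put $L=(1+\epsilon)\log T$.

*The audit detects harmful guesses.* Condition on the guesses. The arms in all audit blocks are then fixed. We verify the hypothesis of Lemma 9 in two cases.

First, suppose that all players guess $\phi$, and that $\star_{\phi_b}$ is suboptimal in $\theta_b$ for some $b$. By (5), the test blocks for $(\phi,b)$ contribute at least

$$M\sum_a\frac{\xi^{\phi_b}_a}{M}\,\mathrm{KL}(\nu_{a,\phi_b}\|\nu_{a,\theta_b})\ge1.$$

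Second, suppose that $\phi^i=\phi\ne\phi^j$ for two players $i,j$. Consider the test and control blocks for $(\phi,b,a)$, where $a$ is suboptimal in $\phi_b$. Player $i$ expects different laws in the two blocks, while player $j$ expects the same law in both. So their expectations differ in one of the blocks.

In that block they draw from the same true law, so at least one expectation is wrong. This contributes at least $d\,w^\phi_{b,a}$. Summing over all such $(b,a)$ gives at least 1.

There are finitely many assignments and guesses. Choose the partition and $\delta$ so that, in both cases, the audit ends without an alarm with probability $o(1/T)$.

*Commitment.* Except with probability $O(T^{-2})$, all blocks of length $k_1$ are read correctly. As in Step 3 of Appendix D, the sweeps then end either with everyone alarmed or with a $W$-silent pair. In the first case, all players learn $\theta$. In the second, the hypothesis gives $W=\emptyset$, so the audit raised no alarm. By the two cases above, the probability of committing to a suboptimal arm in any state is $o(1/T)$.

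*Regret.* Draw the rewards for all blocks in advance, independently of nature. The block schedule is fixed, so its duration depends only on nature's draws. Guessing takes $O(k_0)$ rounds in expectation, and the whole schedule takes $O(\log T)$.

With probability $1-o(1)$, all guesses equal $\theta$ and nobody is alarmed. This event is independent of the duration, so its complement contributes $o(\log T)$ regret before commitment. On the event itself, the only regret after guessing comes from the test blocks with $\phi=\theta$. Hence

$$\mathcal R_T(\theta)\le(1+\epsilon)\max\{\Gamma,K(\theta)\}\log T+o(\log T).$$

Nature enters the error term only through a factor $1/\min_b\pi_b$, where $\pi_b$ is the probability of state $b$. We may therefore let $\epsilon$ decrease slowly with $T$, at a rate independent of nature, and the theorem follows. $\square$
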